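# CODEBOOK LOWER BOUNDS FOR MASKED SKILL TOKEN TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked Skill Token Training (MSTT) adapts to blocked skills by planning over the tokens seen in one demonstration. Its guarantee is proved for masks with one bit per state–action pair, whereas the algorithm has one bit per token. We determine, up to polynomial factors, how many tokens it takes to keep the guarantee. We consider deterministic goal-reaching tasks with at most $f$ blocked skills and an optimal demonstration of at most $h$ skills. One tokenizer must serve all such targets. In the worst case over tasks, masked planning needs $\binom{h+f}{f}^{1/2}$ tokens. The best mask-conditioned policy needs $\binom{h+f}{f}^{1/3}$, when skills with the same endpoints can be blocked separately. With $k$ tokens per skill, the exponents become $1/(k+1)$ and $1/(2k+1)$. We also study targets drawn from a known distribution. For $h\ge f$, large $f$, and $L\le 2^{c_0f}$ tokens with $c_0>0$ an absolute constant, masked planning with one token per skill has minimax failure probability $\Theta(\min\{1,hf/L\})$. Random hashing attains this rate.

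## 1 INTRODUCTION

A discrete skill vocabulary gives an agent a compact way to describe a changed environment. MSTT (Feng et al., 2026) maps every skill to one of $L$ tokens. At deployment it enables the tokens that occur in an observation-only demonstration, and acts greedily for a masked Bellman critic. Theorem 1 of that paper bounds the loss after $K$ updates by $\alpha\gamma^K+\beta(1-p_{\min})$. For deterministic skills $p_{\min}=1$, so the bound tends to zero.

That theorem masks each state–action pair separately. A token, however, is shared by many skills, so demonstrating a safe skill can enable a blocked one elsewhere. Feng et al. observe that small codebooks hurt performance, but $L$ does not appear in their bound. This raises the question: *how large must the codebook be, if the tokenizer and the critic are the best possible?*

Counting suggests that few tokens should suffice. With $f$ blocked skills, there are at most $M=\binom{h+f}{f}$ optimal routes of length at most $h$, so $h+f$ bits can name the right one. We show that a token mask can need exponentially more. Our lower bounds hold with deterministic dynamics, a known source model and exact planning, so better training cannot remove them.

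Our contributions are:

- **Tight exponents.** With $k$ tokens per skill and optimal demonstrations, success on all targets needs a worst-case codebook of size $M^{1/(k+1)}$ for masked planning and $M^{1/(2k+1)}$ for arbitrary mask-conditioned policies. Both are tight up to factors polynomial in $h,f,k$, the second when parallel skills are allowed (Theorem 1).
- **An incompressible maze.** We give a planar, sparse-reward task with two choices per state. Any one-token codebook smaller than a fifth of its skill set has a target on which every mask makes the planner fail (Theorem 2).
- **A tight average-case rate.** For $h\ge f$, large $f$ and $L\le2^{c_0f}$, the planner can fail with probability $\Omega(\min\{1,hf/L\})$ even if its one-token codebook is fitted to the target distribution. Random hashing matches this (Theorem 3).

## 2 RELATED WORKS

**Discrete Tokens for Control.** MSTT learns its tokens with a VQ-VAE (van den Oord et al., 2017) and studies codebook size by ablation. Kim et al. (2026) give an entropy lower bound for representations that suffice for planning. Our obstruction comes from taking unions of tokens along a trajectory, and it can be exponentially larger than the entropy of the optimal route.

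**Replacement Path Coverings.** Weimann & Yuster (2013) introduced families of subgraphs that preserve short paths under edge failures. Lower bounds on their size were proved by Karthik & Parter (2024) and Bilò et al. (2026a;b). The strongest requires $\binom{h+f-1}{f}$ subgraphs. Since $L$ tokens generate $2^L$ masks, this gives a lower bound on $L$ of less than $h+f$. We borrow from these works the device of selecting a path by blocking its lexicographically preferred alternatives. We chain several selectors through one shared set of skills, which makes the bound on $L$ itself exponential.

**Group Testing and Bloom Filters.** A demonstration mask is a superimposed code (Kautz & Singleton, 1964), or Bloom filter (Bloom, 1970), for a path. Kayaturan & Vernitski (2018) construct such path codes for special networks. Inan et al. (2017) limit the number of tests per item when all small sets must be distinguished. Gonen et al. (2022) distinguish $M$ sets of size at most $h$ with $O(h\log M)$ tests, without such a limit. We treat the weight limit and the path structure together. Our Lemma 3 is a matching version of the private-row argument of D'yachkov & Rykov (1982), and our upper bounds use random coding with alterations.

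## 3 SKILL-LEVEL MDPS WITH SHARED TOKENS

**Source Task.** A *task* is a finite directed multigraph whose edges are deterministic skills. It has a start $s_0$, an absorbing goal $g\ne s_0$ paying 1 per step, skill returns $R(e)\in[0,1]$, and a per-skill discount $\gamma\in(0,1)$.

A *route* is a simple path from $s_0$ to $g$. We assume that every route has higher return than every run from $s_0$ that misses $g$. This is automatic for *sparse* tasks, where $R\equiv0$. We write $P\prec P'$ if $P$ has higher return than $P'$, breaking ties lexicographically by a fixed order on the skills at each state.

**Targets.** A target blocks a set $B$ of skills. The agent does not observe $B$, and executing a blocked skill sends it to a sink with no further reward. The demonstration $P_B$ is the $\prec$-first route avoiding $B$. We call $B$ an *$(h,f)$-target* if $|B|\le f$ and $P_B$ exists and has at most $h$ skills.

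Two skills are *parallel* if they have the same tail and the same head. Without parallel skills, $B$ is equivalent to the blocking matrix of Feng et al.

**Tokens and Masks.** A *$k$-tokenizer* gives each skill a nonempty set $\phi(e)\subseteq[L]$ of at most $k$ tokens. It may depend on the whole task and on $h,f$, but not on $B$. MSTT has $k=1$. A mask $m\subseteq[L]$ *enables* $e$ if $\phi(e)\subseteq m$. The *demonstration mask* is $\phi(P_B)=\bigcup_{e\in P_B}\phi(e)$.

**The Masked Planner.** The planner chooses greedily among enabled skills, with the tie-breaking above, using the exact solution of MSTT's Bellman equation

$$Q(e,m)=R(e)+\gamma\max\{Q(e',m): e'\text{ is enabled and leaves the head of }e\}.$$

The maximum is read as $1/(1-\gamma)$ at $g$. At any other state with no enabled skill it is 0, and the run stops. If some route is enabled, the planner therefore attempts the $\prec$-first enabled route. Otherwise it misses the goal.

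## 4 CODEBOOK SIZE FOR OFF-DYNAMICS TRANSFER

Let $L_{\rm plan}(h,f,k)$ be the least $L$ such that every task has a $k$-tokenizer with which the planner, given the demonstration mask, reaches the goal in every $(h,f)$-target. Define $L_{\rm any}(h,f,k)$ in the same way, but replace the planner by any deterministic policy of the mask and the history. This policy is designed together with the tokenizer, so it covers every mask-conditioned critic.

**Theorem 1.** *For all positive integers $h,f,k$, with $M=\binom{h+f}{f}$,*

$$\frac{M^{1/(k+1)}}{(h+f)^6}\le L_{\rm plan}(h,f,k)\le(k+1)\left\lceil(fh^kM)^{1/(k+1)}\right\rceil,\tag{1}$$

$$\frac{M^{1/(2k+1)}}{(h+f)^6}\le L_{\rm any}(h,f,k)\le6kh^2(f+1)^2M^{1/(2k+1)}.\tag{2}$$

*In both upper bounds the agent follows an optimal route. The lower bounds hold on acyclic tasks, for every $\gamma$.*

The proof is in Appendix A.2. For $k=1$ and $f=h$, the two sizes are $2^h$ and $2^{2h/3}$ up to polynomial factors. Replacing the masked Bellman update can thus save an exponential factor, but the codebook stays exponential.

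Using several tokens per skill removes the barrier. With $k=\lceil\ln M\rceil$, the upper bound in (1) is $O(h\log M)=O(h(h+f))$, the rate of Gonen et al. (2022).

The exponents have a simple explanation. To fool the planner, a target steers the demonstration past one blocked skill and through $k$ skills that supply its tokens. To fool every policy, it must supply the $2k$ tokens of two alternatives. The budgets $h$ and $f$ are divided among $k+1$ or $2k+1$ selections.

## 5 SPARSE-REWARD EXAMPLES

The hard tasks for Theorem 1 use tailored returns and parallel skills. The next two results use neither. Both concern $k=1$.

**Can a better choice of mask rescue a small codebook?** It cannot, even with full knowledge of the target.

**Theorem 2.** *Let $h\ge2f\ge4$ and $N=\lfloor h/f\rfloor^{\lfloor f/2\rfloor}$. There is a sparse, planar, acyclic task with no parallel skills, at most two skills per state and at most $5N$ skills, with the following property. For every 1-tokenizer with $L<N$, some $(h,f)$-target has optimal value at least $\gamma^h/(1-\gamma)$ at $s_0$, while the planner obtains 0 under every mask.*

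At $\gamma=1-1/h$ the loss is at least a quarter of the whole value range, although $p_{\min}=1$. The guarantee of Feng et al. therefore does not extend from state–action masks to token masks. For example, $h=32$ and $f=8$ give a task with 936 skills that defeats every codebook of 240 tokens, the size used in their experiments.

**What if only most targets must be handled?** A polynomial codebook then suffices, and its size is governed by the product $hf$.

**Theorem 3.** *Let the planner receive the demonstration mask.*

*(a) For every task and every distribution on $(h,f)$-targets, assigning independent uniform tokens from $[L]$ gives failure probability at most $hf/L$.*

*(b) There is an absolute constant $c_0>0$ such that, whenever $h\ge f\ge1/c_0$, some sparse task without parallel skills and some distribution on its $(h,f)$-targets have the following property. Every 1-tokenizer with $L\le2^{c_0f}$ has failure probability at least $c_0\min\{1,hf/L\}$.*

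On this task, no learned tokenizer in the stated range improves on hashing by more than a constant factor. The proofs are in Appendices A.3 and A.4.

## 6 CONCLUSION AND FUTURE WORK

Token sharing causes errors in masked transfer even when skills are deterministic. With one token per skill, a guarantee for all targets can require exponentially many tokens, whatever policy reads the mask. Several tokens per skill make the requirement polynomial.

These are worst-case statements about tasks, and they do not contradict MSTT's results on its benchmarks. We leave open the polynomial factors in Theorem 1, the exponent in (2) without parallel skills, and upper bounds for stochastic skills.

## REFERENCES

- Ajtai, Komlós & Szemerédi (1987). Deterministic simulation in LOGSPACE. *STOC*.
- Bilò, Chechik, Choudhary, Cohen & Schirneck (2026a). Simpler and improved replacement path coverings. arXiv:2604.27966.
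- Bilò, Choudhary, Cohen & Schirneck (2026b). Near-optimal replacement path coverings. arXiv:2608.07124.
- Bloom (1970). Space/time trade-offs in hash coding with allowable errors. *CACM*.
- D'yachkov & Rykov (1982). Bounds on the length of disjunctive codes. *Probl. Peredachi Inf.*
- Feng, Yin, Ong & Soh (2026). Masked skill token training for hierarchical off-dynamics transfer.
- Frankl (1982). An extremal problem for two families of sets. *European J. Combin.*
- Gonen, Langberg & Sprintson (2022). Group testing on general set-systems. arXiv:2202.04988.
- Inan, Kairouz & Özgür (2017). Sparse combinatorial group testing. arXiv:1711.05403.
- Karthik C. S. & Parter (2024). Deterministic replacement path covering. *ACM Trans. Algorithms*.
- Kautz & Singleton (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*.
- Kayaturan & Vernitski (2018). Encoding shortest paths in graphs assuming the code is queried using bit-wise comparison. arXiv:1806.09442.
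- Kim, Seo, Lee, Cho & Kwak (2026). Planning in 8 tokens. arXiv:2603.05438.
- Lubotzky, Phillips & Sarnak (1988). Ramanujan graphs. *Combinatorica*.
- Rozenman & Vadhan (2005). Derandomized squaring of graphs. *RANDOM*.
- van den Oord, Vinyals & Kavukcuoglu (2017). Neural discrete representation learning. *NeurIPS*.
- Weimann & Yuster (2013). Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Trans. Algorithms*.

## APPENDIX A: THEORETICAL ANALYSIS

### A.1 NOTATION AND BASIC LEMMAS

We identify a route with its set of skills. Let $\mathcal P$ be the set of demonstrations of $(h,f)$-targets. For each $P\in\mathcal P$, fix an $(h,f)$-target $B_P$ with demonstration $P$. Then $P$ avoids $B_P$, and every route preceding $P$ meets $B_P$.

We use the skew Bollobás inequality (Frankl, 1982). Suppose that pairs of sets $(A_i,B_i)$ satisfy $|A_i|\le a$, $|B_i|\le b$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\neq\emptyset$ for $i<j$. Then there are at most $\binom{a+b}{b}$ pairs.

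**Lemma 1.** *We have $|\mathcal P|\le M$. For each $P\in\mathcal P$ and $u\ge1$, at most $(h(f+1))^u$ routes $P'\in\mathcal P$ satisfy $\max\{|P\setminus P'|,|P'\setminus P|\}=u$.*

*Proof.* For the first claim, apply the inequality to the pairs $(P,B_P)$ in the order $\prec$.

For the second, no route contains another, so $P\setminus P'$ is a nonempty subset of $P$ of size at most $u$. There are at most $h^u$ such subsets. Fix one, and let $P'\prec P''$ both give that subset. Then $P'$ meets $B_{P''}$, and it does so outside $P$, because $P'\cap P=P''\cap P$. The inequality therefore applies to the pairs $(P'\setminus P,B_{P'})$ and bounds their number by $\binom{u+f}{f}\le(f+1)^u$. ∎

**Lemma 2.** *(a) Given $\phi(P_B)$, the planner reaches the goal in target $B$ if and only if no route preceding $P_B$ is enabled.*

*(b) If a deterministic policy, given the demonstration mask, reaches the goal in all $(h,f)$-targets, then distinct demonstrations of $(h,f-1)$-targets have distinct masks.*

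*Proof.* (a) The route $P_B$ is enabled and avoids $B$, and every earlier route meets $B$.

(b) Let $B$ be an $(h,f-1)$-target. The policy succeeds in $B$, so its run there equals its run in the source under the same mask. Suppose this run uses a skill $e\notin P_B$. The target $B\cup\{e\}$ has the same demonstration and mask, so the policy executes $e$ there and fails, a contradiction. Hence the run is $P_B$, and the mask determines $P_B$. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_N\subseteq[L]$ with $L<N$. There is an index $i$ and an injection $\sigma:Z_i\to[N]\setminus\{i\}$ with $z\in Z_{\sigma(z)}$ for all $z\in Z_i$.*

*Proof.* Choose an inclusion-minimal $I\subseteq[N]$ whose union $Z=\bigcup_{j\in I}Z_j$ has $|Z|<|I|$, and take $i\in I$. By minimality and Hall's theorem, the sets $Z_j$ with $j\in I\setminus\{i\}$ have distinct representatives. There are $|I|-1\ge|Z|$ representatives, so they exhaust $Z\supseteq Z_i$. Map each $z\in Z_i$ to the index it represents. ∎

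### A.2 PROOF OF THEOREM 1

**Lemma 4.** *Let $c\ge1$, $a=\lfloor(h-1)/c\rfloor-1$ and $b=\lfloor f/c\rfloor-2$, and suppose $a,b\ge1$. For every $\gamma$ there is an acyclic task with $N=\binom{a+b}{b}$ disjoint pairs of parallel skills $\{x_i,y_i\}$, called forks, such that:*

1. *Replacing $y_i$ by $x_i$ in a route increases its return.*
2. *For any nonempty set of at most $c$ forks, there is a route through exactly those forks. For every choice of one skill in each of them, this route is the demonstration of an $(h,f-1)$-target.*

*Proof.* Let $T$ be the prefix tree of all sequences of $a$ nonnegative integers with sum at most $b$. It has $N$ leaves, which we number $1,\dots,N$. Order the children of each node by their last entry.

Let fork $i$ lead from a state $u_i$ to a state $v_i$, with $x_i$ ordered before $y_i$. Put $v_0=s_0$. At each $v_i$, root a fresh copy of $T$, keep only the branches leading to leaves $j>i$, and identify leaf $j$ with $u_j$. For $i\ge1$, add a skill from $v_i$ to $g$ and order it first at $v_i$. The graph is acyclic.

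Let it have $n$ states and maximum out-degree $\Delta$, and fix $0<\eta<\gamma^n/(n\Delta)$. Number the states $1,\dots,n$ topologically. Give the skill in position $j=0,1,\dots$ at state $i$ the cost $j\eta^i$, and let its return be one minus its cost.

Every route has return at least $1/(1-\gamma)-n\Delta\eta$. A run missing $g$ has return at most $(1-\gamma^n)/(1-\gamma)$, which is smaller, so this is a valid task. If two routes first diverge at state $i$ and time $t$, the earlier skill saves at least $\gamma^t\eta^i$. All later costs total at most $\gamma^tn\Delta\eta^{i+1}<\gamma^t\eta^i$. Thus returns order the routes lexicographically, which proves claim 1.

For claim 2, take the path through the chosen forks in increasing order and then to $g$. Its length is at most $c(a+1)+1\le h$. At each of its states, block all skills ordered before the one it uses. It is then the first surviving route. This blocks at most $b$ skills per tree, one skill per fork, and $c-1$ skills to the goal. The total is at most $c(b+2)-1\le f-1$. ∎

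*Proof of Theorem 1.* **Size of the construction.** We show that a lower bound of $N$ gives a lower bound of $M^{1/c}/(h+f)^6$. If $a\le0$ or $b\le0$, then $\min\{h,f\}\le3c$, so $M\le(h+f)^{3c}$ and the desired bound is trivial.

Otherwise $ca\ge h-2c$ and $cb\ge f-3c$. For $x\le h$ and $y\le f$, lowering $x$ or $y$ by one divides $\binom{x+y}{y}$ by at most $h+f$. Let $H$ be the binary entropy of $b/(a+b)$. The standard entropy bounds for binomial coefficients give

$$M\le(h+f)^{5c}\binom{ca+cb}{cb}\le(h+f)^{5c}\,2^{c(a+b)H}\le(h+f)^{5c}\big((a+b+1)N\big)^c.$$

Since $a+b+1\le h+f$, we get $N\ge M^{1/c}/(h+f)^6$.

**Lower bound in (1).** Use Lemma 4 with $c=k+1$, and suppose $L<N$. Apply Lemma 3 to $Z_j=\phi(x_j)\cup\phi(y_j)$ to obtain $i$ and $\sigma$. For each $z\in\phi(x_i)$, choose a skill of fork $\sigma(z)$ that carries $z$. These forks are distinct and differ from fork $i$.

By Lemma 4, some demonstration uses all these skills and $y_i$. Its mask enables $x_i$, and therefore enables a better route. The planner fails by Lemma 2(a).

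**Lower bound in (2).** Take $c=2k+1$, suppose $L<N$, and choose such a skill for each of the at most $2k$ tokens in $Z_i$. Lemma 4 gives two demonstrations of $(h,f-1)$-targets that contain these skills and differ only in using $x_i$ or $y_i$. Their masks coincide. By Lemma 2(b), no policy succeeds on all $(h,f)$-targets.

**Splitting.** For the upper bounds, to *split* a skill means to replace one of its tokens by a fresh token used nowhere else. Mapping fresh tokens back to their originals recovers the old tokenizer. Hence splitting creates no new inclusion $\phi(e)\subseteq\phi(P)$ and no new equality $\phi(P)=\phi(P')$.

**Upper bound in (1).** Let $q=\lceil(fh^kM)^{1/(k+1)}\rceil$. Give each skill $e$ the tokens $(j,z_j(e))$ for $j\in[k]$, where the $z_j(e)$ are independent and uniform in $[q]$.

Call $(P,e)$ *bad* if $P\in\mathcal P$, $e\in B_P$, and $\phi(P)$ enables $e$. Since $e\notin P$, this has probability at most $(h/q)^k$. The expected number of bad pairs is at most $Mf(h/q)^k\le q$.

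Fix an outcome with at most $q$ bad pairs and split the skills that occur in them. This uses at most $(k+1)q$ tokens in total and leaves no bad pair. Every route preceding $P$ meets $B_P$, so $\phi(P)$ disables it. The planner thus follows $P$ in every target with demonstration $P$.

**Upper bound in (2).** It suffices to make $P\mapsto\phi(P)$ injective on $\mathcal P$, since the policy can then decode the demonstration and follow it.

Order each class of parallel skills by return, with the fixed tie-breaking. Let $\rho(e)$ be the number of skills before $e$ in its class, truncated at $f$. If a demonstration uses $e$, all those earlier skills are blocked, so there are at most $f$ of them. Distinct parallel skills that occur in $\mathcal P$ therefore have distinct values of $\rho$.

Put $\kappa=h(f+1)$, $q=\lceil2h\kappa M^{1/(2k+1)}\rceil$ and $\theta=(h/q)^k$. Then $\kappa\theta\le\frac12M^{-k/(2k+1)}$. Give $e$ the tokens $(j,\rho(e),z_j(e))$ for $j\in[k]$, with the $z_j(e)$ independent and uniform in $[q]$.

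Take distinct $P,P'\in\mathcal P$, named so that $u=|P\setminus P'|\ge|P'\setminus P|$. Equal masks require all $ku$ token draws on $P\setminus P'$ to land in $\phi(P')$. This has probability at most $\theta^u$.

For $u=1$ we can do better. The routes then differ in one skill each, and these two skills are parallel by flow conservation. Their values of $\rho$ differ, so they share no token. Equal masks require all $2k$ of their tokens to lie in $\phi(P\cap P')$, which has probability at most $\theta^2$.

By Lemma 1, the expected number of pairs with equal masks is at most

$$M\Big(\kappa\theta^2+\sum_{u\ge2}(\kappa\theta)^u\Big)\le3M(\kappa\theta)^2\le M^{1/(2k+1)}\le q.$$

Fix an outcome with at most $q$ such pairs, and split one skill in the symmetric difference of each. The masks become distinct. The number of tokens is at most $k(f+1)q+q\le6kh^2(f+1)^2M^{1/(2k+1)}$. ∎

**Remark.** The lower bounds remain exponential without parallel skills. Subdivide each $y_i$ into two skills and lower $a$ by one, so that a fork carries at most $3k$ tokens. The same argument, with $(h+f)^7$ in the denominator, gives exponent $1/(k+1)$ for the planner and $1/(3k+1)$ for arbitrary policies.

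### A.3 PROOF OF THEOREM 2

*Proof.* Put $\ell=\lfloor h/f\rfloor\ge2$ and $r=\lfloor f/2\rfloor$. Let $G_0$ be a single skill. To form $G_j$, start with a path of $\ell$ *spine* skills. For each spine skill $(u,v)$, add a *bypass*: an entry skill from $u$ to the start of a fresh copy of $G_{j-1}$ that ends at $v$.

The task is $G_r$ with sparse reward. It is series-parallel, hence planar. It is acyclic, has out-degree at most two and has no parallel skills. It has $\ell^r+2(\ell+\dots+\ell^r)\le5\ell^r$ skills.

Call the spine skills of the copies of $G_1$ *doors*. There are $\ell^r=N$ doors. Each has $r-1$ *ancestors*, the spine skills whose bypasses contain it.

If $L<N$, two doors $x\ne x'$ share a token. Block the ancestors of both, the door $x$, and the entry to the bypass of $x'$. This blocks at most $2r\le f$ skills. The route that takes a spine skill whenever it is open survives. Its length is at most $\ell+2(r-1)\ell+1\le h$, which gives the claimed optimal value.

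A route through a copy of $G_j$ visits all spine states of that copy, and a blocked spine skill forces it into the bypass. Hence every surviving route uses both $x'$ and the bypass of $x$.

Suppose the planner reaches the goal under some mask. Its route contains $x'$, so $x$ is enabled too. Replacing the two-skill bypass by $x$ gives a shorter enabled route, which contradicts the planner's choice. The planner therefore obtains 0. ∎

### A.4 PROOF OF THEOREM 3

Let $D=101^2$, and let $J$ be the transition matrix with uniform rows. We first record two standard expander facts in the form we need.

**Lemma 5.** *For every large $t$ there is a simple digraph on $n\in[2^{t-1},2^t]$ vertices with all in- and out-degrees $D$, no closed walk of positive length below $t/25$, and walk matrix $W$ satisfying $\|W-J\|_2\le1/2$.*

*Proof.* For each prime $p\equiv1\pmod{404}$, Lubotzky et al. (1988) construct a 102-regular graph on $p(p^2-1)/2$ vertices with girth at least $2\log_{101}p$. Its walk matrix has norm at most $2\sqrt{101}/102<1/5$ on mean-zero functions.

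Take the oriented edges of this graph as vertices. Join $(u,v)$ to $(w,z)$ when $u,v,w,z$ is a non-backtracking walk. All degrees equal $D$. By the prime number theorem for progressions, some $p$ puts $n$ in the required range. A closed walk of length $j$ gives a non-backtracking closed walk of length $2j$ in the original graph, so $j\ge\log_{101}p\ge t/25$ for large $t$.

Let $W_0$ be the walk matrix obtained by allowing backtracking. It averages over outgoing edges, takes one step in the original graph, and lifts back to edges. Its norm on mean-zero functions is thus at most $1/5$. Also $W_0=\vartheta W+(1-\vartheta)W'$, where $\vartheta=(101/102)^2>0.98$ and $W'$ is doubly stochastic. Hence $\|W-J\|_2\le0.22/0.98<1/2$. ∎

The next lemma is the hitting bound of Ajtai et al. (1987), proved with the decomposition of Rozenman & Vadhan (2005).

**Lemma 6.** *Let $w:[n]\to[0,1]$ have mean $\alpha$. A stationary walk $X_1,\dots,X_t$ on this digraph satisfies*

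$$1-\mathbb E\prod_{i=1}^t(1-w(X_i))\ge\tfrac13\min\{1,\alpha t\}.$$

*Proof.* Write $W=(J+C)/2$ with $\|C\|_2\le1$, and let $\Lambda=\operatorname{diag}\sqrt{1-w}$. Then $\|\Lambda J\Lambda\|_2=1-\alpha$, so $\|\Lambda W\Lambda\|_2\le1-\alpha/2$. In the uniform inner product, the expectation equals

$$\langle\Lambda\mathbf 1,(\Lambda W\Lambda)^{t-1}\Lambda\mathbf 1\rangle\le e^{-\alpha t/2}\le1-\tfrac13\min\{1,\alpha t\}.\qquad∎$$

*Proof of Theorem 3.* (a) The planner can fail only if a blocked skill shares a token with a demonstrated skill. There are at most $hf$ such pairs, and each collides with probability $1/L$.

(b) **The task.** Put $t=\lfloor f/(5D)\rfloor$ and $\ell=\lfloor h/(4t)\rfloor-2\ge h/(8t)$. Replace each vertex of the digraph in Lemma 5 by a *corridor* of $\ell$ consecutive skills, called doors. Give each door a two-skill bypass. From the end of each corridor, add an exit to $g$ and an exit to the start of each of its $D$ successors. The task begins at the start of a fixed corridor $X_0$.

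**The targets.** Draw a random walk $X_0,\dots,X_{4t-1}$. In each of $X_{3t},\dots,X_{4t-1}$, independently *mark* one uniform door. If the walk repeats a corridor, set $B=\emptyset$. Otherwise block the marked doors. Also block all exits of each visited corridor except the one to the next corridor, or to $g$ for the last.

This blocks $4tD+t\le f$ skills. The demonstration uses every open door of the visited corridors and has length $4t(\ell+1)+t\le h$.

Fix a tokenizer, and let $Z$ be the set of door tokens in $X_t,\dots,X_{2t-1}$. Let $\mathcal C$ be the event that some marked door has its token in $Z$, or shares it with another door of its own corridor. If $\mathcal C$ occurs and the walk has no repeat, the mask enables a blocked door that shortens the demonstration. The planner then fails by Lemma 2(a).

**Reduction to independent walks.** We have $\|W^j-J\|_2\le2^{-j}$. A return after $j$ steps has probability at most $1/n+2^{-j}$, and is impossible for $j<t/25$. A repeat therefore has probability $2^{-\Omega(t)}$.

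Each row of $W^t$ is within total variation distance $\sqrt n\,2^{-t}\le2^{-t/2}$ of uniform. At an additive cost of $2^{-\Omega(t)}$, we may thus treat the segments starting at $X_t$ and $X_{3t}$ as independent stationary walks. For these we claim

$$\Pr[\mathcal C]\ge\tfrac1{72}\min\{1,t^2\ell/(4L)\}.\tag{3}$$

**Collision probability.** Let $\nu(z)$ be the fraction of corridors containing a door with token $z$. A uniform door has token $z$ with probability at least $\nu(z)/\ell$. The sum $\sum_z\nu(z)$ is the mean number of distinct door tokens in a corridor.

If this sum is below $\ell/2$, a uniform door shares its token within its corridor with probability at least $1/2$, and (3) holds. Otherwise, tokens with $\nu(z)<\ell/(4L)$ contribute at most $\ell/4$ to the sum, so one of two cases occurs.

*Case 1: tokens with $\nu(z)>1/t$ contribute at least $\ell/8$.* By Lemma 6, each such token lies in $Z$ with probability at least $1/3$. The first marked door is uniform and independent of $Z$, and it carries such a token with probability at least $1/8$. Thus $\Pr[\mathcal C]\ge1/24$.

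*Case 2: tokens with $\ell/(4L)\le\nu(z)\le1/t$ contribute at least $\ell/8$.* Let $Y$ be the number of these tokens in $Z$. Then $Y\le t\ell$, and Lemma 6 gives $\mathbb EY\ge t\ell/24$.

Given $Z$, let $w$ assign to each corridor the fraction of its doors with a token in $Z$. The mean of $w$ is at least $Y/(4L)$. Applying Lemma 6 to the marked segment gives

$$\Pr[\mathcal C\mid Z]\ge\frac13\min\Big\{1,\frac{tY}{4L}\Big\}\ge\frac{Y}{3t\ell}\min\Big\{1,\frac{t^2\ell}{4L}\Big\}.$$

Taking expectations proves (3).

Finally, $t^2\ell\ge th/8=\Omega(hf)$. The failure probability is therefore at least $\Omega(\min\{1,hf/L\})-2^{-\Omega(f)}$, with absolute implied constants. If $c_0$ is small enough, $f\ge1/c_0$ and $L\le2^{c_0f}$, the second term is at most half of the first. This proves (b). ∎
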